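\documentclass{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Logarithm of the ratio of two central order statistics:\\ necessary and sufficient conditions for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the observed random variable be positive, with an otherwise arbitrary distribution. Jordanova and Stehl\'\i k (2019) proved that the logarithm of the ratio of two central order statistics is asymptotically normal if the density is positive and finite at the two corresponding quantiles. We replace this assumption by a necessary and sufficient condition: an increment of the logarithm of the quantile function has to vary regularly with index one and to follow the arcsine law on small ellipses. The condition determines the centering and the norming. If the sample size is changed by a multiple of its square root, the criterion becomes pointwise, and $\sqrt n$-normality is then equivalent to differentiability of the quantile function. Without this change the equivalence is false. We construct a distribution with Pareto tail for which the log-ratio has exactly the same normal limit as in the Pareto case, although the lower order statistic has no non-degenerate limit law.
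\end{abstract}

\section{HISTORY OF THE PROBLEM}

Mosteller (1946) \cite{Mosteller} obtained the joint asymptotic normality of central order statistics for distributions with a positive continuous density. For one central order statistic, Smirnov (1949) \cite{Smirnov} found the limit laws and their domains of attraction without any smoothness assumption. In terms of the increment $g(x)=F^{\leftarrow}(p+x)-F^{\leftarrow}(p)$ of the quantile function, his condition for a normal limit is $g(xt)/g(t)\to x$ as $t\downarrow0$, for all real $x$. Balkema and de Haan (1978) \cite{BdH} extended this theory to more general ranks, and Balkema and Pancheva (2017) \cite{BP} to power normalization. Mason and Shorack (1992) \cite{MS} gave necessary and sufficient conditions for asymptotic normality of $L$-statistics with a regular score function. Their weights cannot be concentrated on two order statistics.

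Jordanova and Stehl\'\i k (2019) \cite{JS19} estimated the index of regular variation by means of
\begin{equation}\label{JS}
\log\frac{X_{(ks,n)}}{X_{(k,n)}},\qquad n=(s+1)k-1,\quad s=2,3,\dots
\end{equation}
Their Theorem 1 states that (\ref{JS}) is asymptotically normal, at the rate $\sqrt n$, when the density is positive and finite at the quantiles of levels $1/(s+1)$ and $s/(s+1)$. Their Theorem 4 is the Pareto case. Other parametric families are treated in \cite{JS20}, and Prendergast and Staudte \cite{PS} construct large sample intervals for ratios of quantiles. To our knowledge, only sufficient conditions are known for this statistic. Smirnov's theorem does not provide a converse, because the two order statistics remain dependent in the limit and Cram\'er's decomposition theorem cannot separate them.

Here we determine the domain of normal attraction of (\ref{JS}) among all distributions on $(0,\infty)$ and under all linear normalizations (Theorem 1). For suitably shifted ranks we obtain a pointwise criterion (Theorem 2). Theorem 3 gives two situations in which $\sqrt n$-normality of (\ref{JS}) forces differentiability at both quantiles. Theorem 4 shows that in general it does not. That example is built on the textbook fact that $N\,\mathrm{sign}(|N|-1)$ is standard normal whenever $N$ is. Such sign changes are familiar in the theory of normality preserving bijections, see Nabeya and Kariya (1986) \cite{NK} and Parthasarathy (2011) \cite{Par}.

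In what follows $X_{(1,n)}\le\dots\le X_{(n,n)}$ are the order statistics of $n$ independent observations on a positive random variable with cumulative distribution function (c.d.f.) $F$, and $F^{\leftarrow}$ is the left-continuous quantile function. Fix $0<p_1<p_2<1$ and put
$$\sigma_l=\sqrt{p_l(1-p_l)},\qquad \rho=\sqrt{\frac{p_1(1-p_2)}{p_2(1-p_1)}}\in(0,1).$$
The sample sizes $n_k$ increase strictly, $n_{k+1}/n_k\to1$, and $t_k=n_k^{-1/2}$. The ranks satisfy
$$\left(\frac{i_k-n_kp_1}{\sigma_1\sqrt{n_k}},\ \frac{j_k-n_kp_2}{\sigma_2\sqrt{n_k}}\right)\to\mu=(\mu_1,\mu_2)\in\mathbb R^2 .$$
We study the statistic $\Lambda_k$ and its population value $\Lambda$,
$$\Lambda_k=\log\frac{X_{(j_k,n_k)}}{X_{(i_k,n_k)}},\qquad \Lambda=\log\frac{F^{\leftarrow}(p_2)}{F^{\leftarrow}(p_1)} .$$
We call $\Lambda_k$ \emph{asymptotically normal} if $(\Lambda_k-b_k)/a_k\stackrel d\to N(0,1)$ for some constants $a_k>0$ and $b_k$. For the statistic (\ref{JS}) we have $p_1=1-p_2=1/(s+1)$, $\rho=1/s$ and $\mu=0$.

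\section{GENERAL RESULTS}

For $x$ in a small closed interval around $0$ let
$$g_l(x)=\log\frac{F^{\leftarrow}(p_l+\sigma_lx)}{F^{\leftarrow}(p_l)},\qquad l=1,2,$$
and extend $g_l$ to $\mathbb R$ by its values at the endpoints. These functions are non-decreasing and vanish at $0$. Put
$$G(z)=g_2(z_2)-g_1(z_1),\qquad \Delta(t)=\sum_{l=1}^2[g_l(t)-g_l(-t)].$$

Let $\Sigma$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. Norms and distances $d(\cdot,\cdot)$ in the plane always refer to the scalar product $\langle y,z\rangle=y'\Sigma^{-1}z$. The unit circle is then the ellipse
$$\omega(\theta)=\big(\cos\theta,\ \cos(\theta-\arccos\rho)\big),\qquad 0\le\theta<2\pi .$$
Let $Z$ have distribution $N(0,\Sigma)$ and put $Y=Z+\mu$. Then $Z=\|Z\|\,\omega(\Theta)$, where $\Theta$ is uniform on $[0,2\pi)$ and independent of $\|Z\|$, and $P(\|Z\|\ge r)=\exp(-r^2/2)$.

The first lemma is the classical normal approximation in total variation, see Reiss (1989) \cite{Reiss}, Chapter 4.

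\medskip
{\bf Lemma 1.} The total variation distance between the laws of $\Lambda_k-\Lambda$ and $G(tY)$ tends to $0$ as $k\to\infty$, uniformly in $t\in[t_{k+1},t_k]$.

{\bf Proof:} Write $X_{(i,n)}=F^{\leftarrow}(U_{(i,n)})$ with uniform order statistics, and put
$$Y^{(k)}=\left(\frac{U_{(i_k,n_k)}-p_1}{\sigma_1t_k},\ \frac{U_{(j_k,n_k)}-p_2}{\sigma_2t_k}\right).$$
With probability tending to one, $\Lambda_k-\Lambda=G(t_kY^{(k)})$. By Stirling's formula the density of $Y^{(k)}$ converges pointwise to that of $Y$. So does the density of $uY$ as $u\to1$. Scheff\'e's lemma completes the proof. \hfill Q.E.D.

\medskip
Consequently $\Lambda_k$ is asymptotically normal if and only if, for some functions $a>0$ and $b$,
\begin{equation}\label{cont}
\frac{G(tY)-b(t)}{a(t)}\stackrel d\to N(0,1),\qquad t\downarrow0 .
\end{equation}
If $\sqrt{n_k}(\Lambda_k-\Lambda)\stackrel d\to N(\beta,V)$ with $V>0$, we can and do take $a(t)=\sqrt V\,t$ and $b(t)=\beta t$.

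\medskip
{\bf Lemma 2.} Assume (\ref{cont}). Every positive sequence tending to $0$ has a subsequence $\tau_\nu$ along which
$$\frac{g_l(\tau_\nu x)}{a(\tau_\nu)}\to h_l(x),\qquad x\in\mathbb R,\quad l=1,2,$$
where $h_l$ is finite and non-decreasing, and $h_l(0)=0$. Put $H(z)=h_2(z_2)-h_1(z_1)$. Then $H(uY)$ has a non-degenerate normal law for every $u>0$, and $H(Y)$ has variance $1$.

{\bf Proof:} Fix $x>0$. The events $\{Y_1<-x,\,Y_2>x\}$ and $\{Y_1>x,\,Y_2<-x\}$ have positive probability. Hence there is a constant $C$ such that, for small $t$, both of them meet the event $\{|G(tY)-b(t)|\le Ca(t)\}$. By monotonicity,
$$\Delta(tx)=G(-tx,tx)-G(tx,-tx)\le2Ca(t).$$
Helly's selection theorem now gives the subsequence.

Along it $G(\tau_\nu uY)/a(\tau_\nu)\to H(uY)$. Comparison with (\ref{cont}) for $u=1$ shows that $b(\tau_\nu)/a(\tau_\nu)$ converges and that $H(Y)$ is normal with variance $1$. Thus $H$ is not almost everywhere constant, and no $H(uY)$ is degenerate. The convergence to types theorem, applied with (\ref{cont}) at $t=\tau_\nu u$, shows that $H(uY)$ is normal. \hfill Q.E.D.

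\medskip
We call every such $H$ a \emph{local limit}. The next lemma is the main step. The tails of $H(uY)$ are governed by the distances to the level sets of $H$, and these sets do not depend on $u$. Write
$$S_c^{+}=\{z:H(z)\ge c\},\qquad S_c^{-}=\{z:H(z)\le-c\},\qquad c\in\mathbb R,$$
and denote by $m(u)$ and $v(u)$ the mean and the standard deviation of $H(uY)$.

\medskip
{\bf Lemma 3.} For every local limit, $v(u)=u$, and $d(0,S_c^\pm)=c$ for all $c>0$. In particular $|H(z)|\le\|z\|$. If $\mu=0$, then $m(u)=0$ for all $u>0$.

{\bf Proof:} Let $K=\{q:q_1\le0\le q_2\}$. Consider a non-empty Borel set $S$ with $S+K\subset S$ or $S-K\subset S$, and put $D=d(0,S)$. Then
\begin{equation}\label{gauss}
\frac{C_\rho}{(1+D)^2}\exp(-D^2/2)\le P(Z\in S)\le\exp(-D^2/2),
\end{equation}
where $C_\rho>0$ depends only on $\rho$. The upper bound is $P(\|Z\|\ge D)$. For the lower bound put $\eta=1/(1+D)$ and take $z\in S$ with $\|z\|\le D+\eta$. The set $S$ contains one of the sectors $z\pm\{q\in K:\|q\|\le\eta\}$. Its area is proportional to $\eta^2$, and on it the squared norm is at most $(D+2\eta)^2\le D^2+8$.

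Write $P(Z\in S)=1-\Phi(x)$, where $\Phi$ is the standard normal c.d.f. By (\ref{gauss}), along any sequence of such sets $x\to\infty$ if and only if $D\to\infty$. In that case $x^2-D^2=O(\log x+\log D)$, and therefore $x-D\to0$.

The sets $S_c^\pm$ are non-empty, and $S_c^\pm\pm K\subset S_c^\pm$. Taking $S=u^{-1}S_c^\pm-\mu$, we obtain
\begin{equation}\label{key}
\frac{d(u\mu,S_c^\pm)}u-\frac{c\mp m(u)}{v(u)}\to0
\end{equation}
along every sequence of pairs $(c,u)$ on which one of the two fractions tends to $+\infty$.

Since $H$ is locally bounded, $d(0,S_c^+)\to\infty$ as $c\to\infty$. For fixed $c$ with $d(0,S_c^+)>0$, relation (\ref{key}) gives
$$\frac{u}{v(u)}\,[c-m(u)]\to d(0,S_c^+),\qquad u\downarrow0 .$$
Use this for two values of $c$ with different positive distances. It follows that $v(u)/u\to v_0\in(0,\infty)$ and $m(u)\to m_0\in\mathbb R$.

Now the second fraction in (\ref{key}) tends to $+\infty$, as $u\downarrow0$, for every $c>\pm m_0$. Hence
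$$d(0,S_c^\pm)=\frac{c\mp m_0}{v_0},\qquad c>\pm m_0 .$$
Both $S_0^+$ and $S_0^-$ contain the origin, so $m_0=0$.

Finally fix $u$, divide (\ref{key}) by $c$, and let $c\to\infty$. This gives $v(u)=v_0u$, and $v_0=1$ because $v(1)=1$. If $\mu=0$, the left side of (\ref{key}) equals $\pm m(u)/u$ for all $c>0$, so $m(u)=0$. \hfill Q.E.D.

\medskip
We can now describe the domain of normal attraction. Put
$$M(t)=\sup_{\|z\|\le t}|G(z)| .$$

{\bf Theorem 1.} Let $F$ be an arbitrary c.d.f. on $(0,\infty)$ and let $\mu=0$. The statistic $\Lambda_k$ is asymptotically normal if and only if $M(t)>0$ for all $t>0$ and, as $t\downarrow0$,
\begin{equation}\label{arcsine}
\frac{M(ut)}{M(t)}\to u\quad\mbox{for all }u>0,\qquad\mbox{and}\qquad\frac{G(t\,\omega(\Theta))}{M(t)}\stackrel d\to\cos\Theta .
\end{equation}
In this case
\begin{equation}\label{AN}
\frac{\Lambda_k-\Lambda}{M(n_k^{-1/2})}\stackrel d\to N(0,1).
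\end{equation}
In particular, for $V>0$,
\begin{equation}\label{rootn}
\sqrt{n_k}(\Lambda_k-\Lambda)\stackrel d\to N(0,V)\quad\Longleftrightarrow\quad\frac{G(t\,\omega(\Theta))}t\stackrel d\to\sqrt V\cos\Theta .
\end{equation}

{\bf Proof:} Assume (\ref{arcsine}). For every $r>0$ we have $G(tr\omega(\Theta))/M(t)\stackrel d\to r\cos\Theta$. Conditioning on $\|Z\|$ and using dominated convergence, we obtain
$$\frac{G(tZ)}{M(t)}\stackrel d\to\|Z\|\cos\Theta=Z_1 .$$
Lemma 1 yields (\ref{AN}).

Conversely, assume (\ref{cont}), and let $H$ be a local limit along $\tau_\nu$. We show first that
\begin{equation}\label{Ma}
M(u\tau_\nu)/a(\tau_\nu)\to u,\qquad u>0 .
\end{equation}
By Lemma 3, $\sup_{\|z\|\le u}|H(z)|=u$, so the lower limit is at least $u$. For the upper limit it suffices, by compactness, to consider points $z^{(\nu)}\to z$ of norm at most $u$. With $q=(-\varepsilon,\varepsilon)$, $\varepsilon>0$, we have eventually
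$$G(\tau_\nu(z-q))\le G(\tau_\nu z^{(\nu)})\le G(\tau_\nu(z+q)).$$
Hence $\limsup|G(\tau_\nu z^{(\nu)})|/a(\tau_\nu)\le u+\|q\|$. Letting $\varepsilon\downarrow0$ proves (\ref{Ma}).

For a bounded continuous function $\phi$ put
$$J(r)=\mathbb E\phi\big(H(r\omega(\Theta))\big)-\mathbb E\phi(r\cos\Theta).$$
The function $H$ is continuous outside countably many straight lines, and each line meets an ellipse in at most two points. Therefore $J$ is continuous on $(0,\infty)$. By Lemmas 2 and 3, $H(uZ)$ and $uZ_1$ have the same law, that is,
$$\int_0^\infty J(r)\,r\exp\left(-\frac{r^2}{2u^2}\right)dr=0,\qquad u>0 .$$
Uniqueness of the Laplace transform gives $J\equiv0$, so $H(\omega(\Theta))\stackrel d=\cos\Theta$. Together with (\ref{Ma}), this proves (\ref{arcsine}) along $\tau_\nu$. Every positive null sequence has such a subsequence, so (\ref{arcsine}) holds. The function $M$ is non-decreasing, and (\ref{Ma}) shows that it is positive.

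If the left side of (\ref{rootn}) holds, then (\ref{AN}) and convergence to types give $M(t_k)\sim\sqrt V\,t_k$. By monotonicity $M(t)\sim\sqrt V\,t$, and the right side follows. The reverse implication is the first paragraph of this proof, with $\sqrt V\,t$ in place of $M(t)$. \hfill Q.E.D.

\medskip
Thus a normal limit is possible only with a norming equal to $n^{-1/2}$ times a slowly varying function, and no bias correction is ever needed. Since $|G(t\omega(\theta))|\le M(t)$, the second part of (\ref{arcsine}) can be checked by integration. It is equivalent to
$$\int_0^{2\pi}\left[\frac{G(t\,\omega(\theta))}{M(t)}\right]^rd\theta\to\int_0^{2\pi}\cos^r\theta\,d\theta,\qquad r=1,2,\dots$$

When $\mu\ne0$, relation (\ref{key}) also carries information about the direction of the nearest points of the level sets. We use this for shifts satisfying
\begin{equation}\label{cone}
\mu_1\ne0,\qquad \rho\le\mu_2/\mu_1\le1/\rho .
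\end{equation}
For example, keep the ranks $k$ and $ks$ in (\ref{JS}), and take $n=(s+1)k+\lfloor\lambda\sqrt k\rfloor$ with any $\lambda\neq0$. Then $\mu_2/\mu_1=s=1/\rho$.

Call a unit vector $e$ \emph{admissible} if $\langle e,z\rangle=w_2z_2-w_1z_1$ with $w_1,w_2\ge0$.

\medskip
{\bf Lemma 4.} Assume (\ref{cone}). Then an admissible vector $e$ is determined by the number $\langle e,\mu\rangle$. Every local limit has the form $H(z)=\langle e,z\rangle$ with an admissible $e$.

{\bf Proof:} Let $e\ne\tilde e$ be admissible, with $\langle e,\mu\rangle=\langle\tilde e,\mu\rangle$. Both sums $w_l+\tilde w_l$ are positive, since $w_l=\tilde w_l=0$ would force $e=\tilde e$. The non-zero vectors $\mu$ and $e+\tilde e$ are orthogonal to $e-\tilde e$, hence proportional. Therefore the coordinates of $\Sigma^{-1}\mu$ have strictly opposite signs, that is,
$$(\mu_1-\rho\mu_2)(\mu_2-\rho\mu_1)<0 .$$
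This contradicts (\ref{cone}) and proves the first claim.

For a closed set $S$ with $d(0,S)=c>0$ we have the following case of Danskin's formula \cite{Danskin}:
\begin{equation}\label{danskin}
\lim_{u\downarrow0}\frac{d(u\mu,S)-c}u=-\frac1c\max\{\langle z,\mu\rangle:z\in S,\ \|z\|=c\}.
\end{equation}
The upper bound follows by fixing a maximizing $z$. For the lower bound let $z^u\in S$ be nearest to $u\mu$. Then $\|z^u-u\mu\|\ge c-u\langle z^u,\mu\rangle/\|z^u\|$, and all limit points of $z^u$ lie in $S$ and have norm $c$.

Let $H$ be a local limit. By (\ref{key}) and Lemma 3, for every $c>0$,
$$\frac{d(u\mu,S_c^\pm)-c\pm m(u)}u\to0,\qquad u\downarrow0 .$$
By (\ref{danskin}), the limit $\kappa=\lim_{u\downarrow0}m(u)/u$ exists. Moreover, for each $c>0$ and each sign there is a unit vector $e$ with
\begin{equation}\label{contact}
\pm ce\in\overline{S_c^\pm},\qquad\langle e,\mu\rangle=\kappa .
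\end{equation}
For $q\in K$ the point $\pm(ce+q)$ also lies in $\overline{S_c^\pm}$, so $\|ce+q\|\ge c$. Since $K$ is a cone, $\langle e,q\rangle\ge0$ on $K$, which means that $e$ is admissible. By the first claim, one and the same $e$ satisfies (\ref{contact}) for all $c>0$ and both signs.

Let $H^*(z)=h_2(z_2+)-h_1(z_1-)$ be the upper semicontinuous envelope of $H$. Then $H^*(z)\le\|z\|$ and $H^*(ce)=c$. Suppose that $e_2\ne0$ and put $\psi(c)=h_2(ce_2+)$. For $c,c'>0$,
\begin{align*}
\psi(c')-\psi(c)&=H^*(ce_1,c'e_2)-c\le\|ce+(c'-c)(0,e_2)\|-c\\
&\le w_2e_2(c'-c)+\frac{(c'-c)^2}{2c}\,\|(0,e_2)\|^2 .
\end{align*}
Interchanging $c$ and $c'$ gives the matching lower bound, so $\psi'\equiv w_2e_2$. Also $\psi(0+)=0$, because $|h_2(x)|\le\|(0,x)\|$. Thus $h_2(x)=w_2x$ on the half-line containing $e_2$. The same argument for $z\mapsto-H(-z)$, using the minus sign in (\ref{contact}), covers the other half-line. Likewise $h_1(x)=w_1x$ on $\mathbb R$ if $e_1\ne0$.

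It remains to consider the case $e_l=0$, which can occur for only one $l$. Then
$$H(Y)=\langle e,Y\rangle+(-1)^l[h_l(Y_l)-w_lY_l].$$
The two summands are independent, since $\mathrm{cov}(\langle e,Y\rangle,Y_l)=e_l=0$. Both $H(Y)$ and $\langle e,Y\rangle$ have variance $1$. So $h_l(x)-w_lx$ is constant almost everywhere. By monotonicity it is constant everywhere, and it vanishes at $0$. \hfill Q.E.D.

\medskip
Consider the following local linearity condition: $\Delta(t)>0$ for all $t>0$, and
\begin{equation}\label{L}
\lim_{t\downarrow0}\frac{g_l(xt)-xg_l(t)}{\Delta(t)}=0,\qquad x\in\mathbb R,\quad l=1,2 .
\end{equation}
Put $A(t)=[g_1^2(t)-2\rho g_1(t)g_2(t)+g_2^2(t)]^{1/2}$.

\medskip
{\bf Theorem 2.} Let $F$ be an arbitrary c.d.f. on $(0,\infty)$.
\begin{description}
\item[i)] If (\ref{L}) holds, then for every $\mu$
$$\frac{\Lambda_k-\Lambda-\mu_2g_2(t_k)+\mu_1g_1(t_k)}{A(t_k)}\stackrel d\to N(0,1).$$
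\item[ii)] Under (\ref{cone}), $\Lambda_k$ is asymptotically normal if and only if (\ref{L}) holds.
\item[iii)] Under (\ref{cone}), $\sqrt{n_k}(\Lambda_k-\Lambda)$ has a non-degenerate normal limit if and only if $F^{\leftarrow}$ has finite derivatives at $p_1$ and $p_2$, not both zero.
\end{description}

{\bf Proof:} {\bf i)} Taking $x=-1$ in (\ref{L}) gives $\Delta(t)\sim2[g_1(t)+g_2(t)]$. Since $A^2\ge(1-\rho)(g_1^2+g_2^2)$, we have $\Delta(t)=O(A(t))$. Hence
$$\frac{G(tY)-g_2(t)Y_2+g_1(t)Y_1}{A(t)}\to0$$
for every value of $Y$. The variable $[g_2(t)Z_2-g_1(t)Z_1]/A(t)$ is standard normal. Now apply Lemma 1.

{\bf ii)} Assume (\ref{cont}). Along the subsequences of Lemma 2, Lemma 4 gives $g_l(\tau_\nu x)/a(\tau_\nu)\to w_lx$ and $\Delta(\tau_\nu)/a(\tau_\nu)\to2(w_1+w_2)>0$. This proves (\ref{L}). The converse is i).

{\bf iii)} If the derivatives exist and are not both zero, then (\ref{L}) holds. By i) the limit is normal, with variance
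\begin{equation}\label{V}
V=g_1'(0)^2-2\rho\,g_1'(0)g_2'(0)+g_2'(0)^2>0 .
\end{equation}
Conversely, let the limit be $N(\beta,V)$. Every local limit $\langle e,\cdot\rangle$ satisfies $\langle e,\mu\rangle=\mathbb EH(Y)=\beta/\sqrt V$. By Lemma 4 all local limits coincide. Therefore $g_l(\pm t)/t\to\pm\sqrt V\,w_l$ as $t\downarrow0$. \hfill Q.E.D.

\medskip
In particular, asymptotic normality along one sequence satisfying (\ref{cone}) implies it for every $\mu$. If $f=F'$ is positive and finite at both quantiles, then
$$g_l'(0)=\frac{\sigma_l}{F^{\leftarrow}(p_l)\,f[F^{\leftarrow}(p_l)]},$$
and i) with (\ref{V}) gives Theorem 1 of \cite{JS19}. Condition (\ref{L}) is strictly weaker. For example, it holds if $g_1(x)=x\log(1/|x|)$ near $0$ and $g_2$ is any non-decreasing function with $g_2(x)=o(g_1(x))$. The rate is then $\sqrt n/\log n$.

We return to the case $\mu=0$, which contains (\ref{JS}).

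\medskip
{\bf Theorem 3.} Let $\mu=0$. Assume one of the following:
\begin{description}
\item[a)] $F^{\leftarrow}$ has a finite derivative at one of the points $p_1$, $p_2$;
\item[b)] $F^{\leftarrow}$ has finite one-sided derivatives at both points.
\end{description}
Then $\sqrt{n_k}(\Lambda_k-\Lambda)\stackrel d\to N(0,V)$ for some $V>0$ if and only if $F^{\leftarrow}$ has finite derivatives at $p_1$ and $p_2$, not both zero.

{\bf Proof:} Sufficiency follows from Theorem 2, i). For necessity, assume that $G(tZ)/t\stackrel d\to N(0,V)$.

{\bf a)} Since $Z$ is exchangeable, we may suppose that $g_2'(0)=\sqrt V\,w$ exists. Put $\chi(x)=g_1(x)/\sqrt V-\rho wx$. For a local limit along $\tau_\nu$ let
$$\bar\chi(x)=\lim_{\nu\to\infty}\frac{\chi(\tau_\nu x)}{\tau_\nu}=h_1(x)-\rho wx .$$
Then $H(uZ)=uw(Z_2-\rho Z_1)-\bar\chi(uZ_1)$, with independent terms. By Lemma 3, $\bar\chi(x)=O(|x|)$ and
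$$\mathbb E\bar\chi(uZ_1)=0,\qquad\mathbb E\bar\chi^2(uZ_1)=\gamma^2u^2,\qquad u>0,$$
where $\gamma=[1-w^2(1-\rho^2)]^{1/2}$ does not depend on the local limit. Uniqueness of the Laplace transform gives, almost everywhere,
$$\bar\chi(x)+\bar\chi(-x)=0,\qquad\bar\chi^2(x)+\bar\chi^2(-x)=2\gamma^2x^2 .$$
So $\bar\chi$ is odd and $|\bar\chi(x)|=\gamma|x|$, almost everywhere. If $\gamma=0$, then by monotonicity $h_1(x)=\rho wx$ for every local limit, and $g_1'(0)$ exists.

Let $\gamma>0$. If $\bar\chi(x)=\gamma x$ at some $x>0$, the monotonicity of $h_1$ gives
$$\bar\chi(y)\ge\gamma x-\rho w(y-x)>0,\qquad x\le y\le(1+\eta)x,$$
with $\eta>0$ independent of $x$. By iteration, $\bar\chi(y)=\gamma y$ for almost all $y>x$. Using monotonicity once more, we find $x_*\in[0,\infty]$ such that
$$\bar\chi(x)=\gamma x\,\mathrm{sign}(|x|-x_*),\qquad|x|\ne x_* .$$
The function $I(t)=2t^{-2}\int_0^t\chi(x)\,dx$ is continuous for $t>0$. By bounded convergence,
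\begin{equation}\label{I}
I(u\tau_\nu)\to\gamma\left[1-2\min(1,x_*/u)^2\right]
\end{equation}
locally uniformly in $u>0$.

Suppose that the zeros of $I$ accumulate at $0$. Along a sequence of zeros, (\ref{I}) forces $x_*=1/\sqrt2$. Hence, for every sufficiently small zero $t$, we have $I<0$ on $[t/4,t/2]$ and $I(2t)>0$. Take such a $t$, and let $t'$ be the largest zero in $(0,t/2]$. Then $t'<t/4$, and $I<0$ on $(t',t/2]$. This contradicts $I(2t')>0$.

So $I$ has a constant sign near $0$. By (\ref{I}), either $x_*=0$ for all local limits or $x_*=\infty$ for all of them. In both cases all local limits have the same linear $h_1$, and $g_1'(0)$ exists.

{\bf b)} Now the local limit is unique, and $h_l(x)=w_l^\pm x$ for $\pm x>0$. From $\mathbb EH(Z)=0$ we get
$$w_1^+-w_1^-=w_2^+-w_2^-=:\zeta .$$
By (\ref{rootn}), $H(\omega(\Theta))$ has density $\pi^{-1}(1-y^2)^{-1/2}$ on $(-1,1)$. The coordinate axes divide the ellipse into four arcs. On each arc $H(\omega(\theta))$ is a sinusoid with amplitude $r$, where $r^2=w_1^2-2\rho w_1w_2+w_2^2$ for the corresponding pair of slopes. All four amplitudes are positive, because the law has no atoms.

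Fix an arc. On a suitable interval inside its range, the density of $H(\omega(\Theta))$ is a non-negative combination of functions $(r^2-y^2)^{-1/2}$, in which the amplitude of this arc has a positive coefficient. These functions are linearly independent for distinct $r$. Hence all four amplitudes equal $1$. The alternating sum of their squares is $-2\rho\zeta^2$, so $\zeta=0$.

In both cases the two derivatives cannot vanish together, since $V>0$. \hfill Q.E.D.

\section{PARETO CASE}

In this section $\Lambda_k$ is the statistic (\ref{JS}) and $n=(s+1)k-1$. The Pareto c.d.f. $F_0(x)=1-(\delta/x)^\alpha$, $x>\delta$, has $\Lambda=\alpha^{-1}\log s$, and (\ref{V}) becomes
$$V_0=\frac{s^2-1}{s\alpha^2}.$$
The estimators of $1/\alpha$ studied in \cite{JS19} are
$$Q_{k,s}=\frac{\Lambda_k}{\sum_{r=k}^{ks-1}1/r},\qquad Q_{k,s}^*=\frac{\Lambda_k}{\log s}.$$
Theorem 1 identifies all distributions for which they remain asymptotically normal around $1/\alpha$.

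\medskip
{\bf Corollary 1.} Let $F$ be an arbitrary c.d.f. on $(0,\infty)$ and $\alpha>0$. There are $a_k>0$ with $(Q_{k,s}^*-1/\alpha)/a_k\stackrel d\to N(0,1)$ if and only if $F$ satisfies the conditions of Theorem 1 and $F^{\leftarrow}(p_2)=s^{1/\alpha}F^{\leftarrow}(p_1)$. The same is true for $Q_{k,s}$.

{\bf Proof:} Either convergence makes $\Lambda_k$ asymptotically normal, so the conditions of Theorem 1 are necessary. Assume them. The centering of $\Lambda_k$ corresponding to either estimator is $b_k=\alpha^{-1}\log s+O(t_k^2)$. By (\ref{AN}) and convergence to types, it gives a standard normal limit if and only if $b_k-\Lambda=o(M(t_k))$. Since $M$ varies regularly at $0$ with index $1$, we have $M(t)\to0$ and $t^2=o(M(t))$. The requirement is therefore $\Lambda=\alpha^{-1}\log s$. \hfill Q.E.D.

\medskip
The next theorem shows that (\ref{arcsine}) cannot be replaced by (\ref{L}). It also shows that Theorem 2, ii) and iii), fails for $\mu=0$, and that Theorem 3 is false without an assumption such as a) or b).

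\medskip
{\bf Theorem 4.} For every $\eta>0$ there is a continuous c.d.f. $F$ whose quantile function coincides with $F_0^{\leftarrow}$ at $p_1$ and $p_2$ and outside their $\eta$-neighbourhoods, and which has the following properties.
\begin{description}
\item[i)] $\sqrt n\,(\Lambda_k-\alpha^{-1}\log s)\stackrel d\to N(0,V_0)$.
\item[ii)] $X_{(k,n)}$ has no non-degenerate limit law under any linear normalization.
\item[iii)] $F^{\leftarrow}$ is differentiable neither at $p_1$ nor at $p_2$, and (\ref{L}) fails. Consequently, if $n$ is replaced by $(s+1)k+\lfloor\lambda\sqrt k\rfloor$ with $\lambda\ne0$, the statistic is not asymptotically normal.
\end{description}

{\bf Proof:} Fix $0<\varepsilon<\rho\sqrt{V_0}$, and denote the fractional part by $\{\cdot\}$. For small $x\ne0$ put
$$\gamma(x)=\varepsilon\left(2\left\{\log\log\frac1{|x|}\right\}-1\right),\qquad w(x)=\sqrt{\frac{V_0-\gamma^2(x)}{1-\rho^2}},$$
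$$g_1(x)=x[\rho w(x)+\gamma(x)],\qquad g_2(x)=xw(x),$$
and let $g_1(0)=g_2(0)=0$. The minimum of $w$ is $w_0=[(V_0-\varepsilon^2)/(1-\rho^2)]^{1/2}$, and $\rho w_0>\varepsilon$ by the choice of $\varepsilon$. Both $|\gamma|$ and $w$ are Lipschitz functions of $\log\log(1/|x|)$.

The function $g_2$ is continuous. The function $g_1$ jumps only at the points $\pm\tau_\nu$, where $\tau_\nu=\exp(-\exp\nu)$, and all its jumps are upward. Between these points, as $x\to0$,
$$g_1'(x)=\rho w(x)+\gamma(x)+o(1),\qquad g_2'(x)=w(x)+o(1).$$
So both functions increase strictly near $0$. Take their left-continuous versions and set $F^{\leftarrow}(p_l+\sigma_lx)=F_0^{\leftarrow}(p_l)\exp g_l(x)$ for sufficiently small $|x|$. Join these pieces to $F_0^{\leftarrow}$, inside the $\eta$-neighbourhoods, by increasing linear pieces. The resulting quantile function is strictly increasing, so $F$ is continuous.

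{\bf i)} For $z\ne0$ we have $\log\log(1/|tz|)-\log\log(1/t)\to0$ as $t\downarrow0$. Therefore, almost surely,
$$\frac{G(tZ)}t=w(t)(Z_2-\rho Z_1)-|\gamma(t)|\,\xi_tZ_1+o(1),$$
where $\xi_t=1$ if $\gamma(tZ_1)\ge0$ and $\xi_t=-1$ otherwise (put $\gamma=0$ away from the origin). The sign $\xi_t$ is a function of $|Z_1|$. Hence $\xi_tZ_1$ is standard normal and independent of $Z_2-\rho Z_1$. For every small $t$ the main term is thus exactly normal, with mean $0$ and variance $w^2(t)(1-\rho^2)+\gamma^2(t)=V_0$. Lemma 1 gives i).

{\bf ii)} Since $t_{k+1}/t_k\to1$, there is a subsequence with $t_{k(\nu)}\sim\tau_\nu$. Along it
\begin{equation}\label{gap}
\frac{g_1(t_kx)}{t_k}\to x\,[\rho w_0+\varepsilon\,\mathrm{sign}(|x|-1)],\qquad|x|\ne1 .
\end{equation}
By the proof of Lemma 1, along this subsequence $\sqrt n\,[X_{(k,n)}/F^{\leftarrow}(p_1)-1]$ converges in distribution to the right side of (\ref{gap}) evaluated at $x=Z_1$. This law is non-degenerate and has gaps in its support. Along a subsequence with $t_k\sim\exp(-\exp(\nu+1/2))$, the same variable has a non-degenerate normal limit. The two limits are of different types, which proves ii).

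{\bf iii)} Neither $g_1(x)/x$ nor $g_2(x)/x$ has a limit at $0$. Further, $g_1(2\tau_\nu)-4g_1(\tau_\nu/2)\sim4\varepsilon\tau_\nu$, whereas (\ref{L}) would make this difference $o(\Delta(\tau_\nu))=o(\tau_\nu)$. The last assertion follows from Theorem 2, ii). \hfill Q.E.D.

\medskip
Under (\ref{L}), confidence intervals can be computed without knowing the rate of convergence. Following the idea of Siddiqui (1960) \cite{Siddiqui}, we estimate the local scale by spacings. Put $r=\lceil\sqrt{sn}/(s+1)\rceil$ and
$$\hat g_1=\log\frac{X_{(k+r,n)}}{X_{(k,n)}},\qquad\hat g_2=\log\frac{X_{(ks+r,n)}}{X_{(ks,n)}},\qquad\hat A_k=\sqrt{\hat g_1^2-\frac2s\,\hat g_1\hat g_2+\hat g_2^2}.$$

{\bf Corollary 2.} If (\ref{L}) holds, then $(\Lambda_k-\Lambda)/\hat A_k\stackrel d\to N(0,1)$. If moreover $\Lambda=\alpha^{-1}\log s$, then for $\alpha_0\in(0,1)$ the interval with endpoints
$$Q_{k,s}^*\pm\Phi^{-1}\left(1-\frac{\alpha_0}2\right)\frac{\hat A_k}{\log s}$$
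covers $1/\alpha$ with probability tending to $1-\alpha_0$.

{\bf Proof:} The spacing $U_{(i+r,n)}-U_{(i,n)}$ is Beta distributed with parameters $r$ and $n-r+1$. Hence it equals $\sigma_lt_k(1+o_P(1))$. With probability tending to one, therefore,
$$\hat g_l=g_l\big(t_k(Y_l^{(k)}+1+o_P(1))\big)-g_l\big(t_kY_l^{(k)}\big).$$
The convergence in (\ref{L}) is locally uniform in $x$, because $g_l$ is monotone and $0\le g_l(t)\le\Delta(t)$. Since $Y^{(k)}$ is tight, $\hat g_l=g_l(t_k)+o_P(\Delta(t_k))$. As $\Delta=O(A)$, we get $\hat A_k/A(t_k)\to1$ in probability. Theorem 2, i), and Slutsky's theorem complete the proof. \hfill Q.E.D.

\section{CONCLUSIONS}

The arcsine condition (\ref{arcsine}) is necessary and sufficient for asymptotic normality of the statistic (\ref{JS}). It requires neither a density nor continuity of $F$, and it determines the centering and the norming. The simpler condition (\ref{L}) describes exactly those distributions for which normality survives all shifts of the ranks of order $\sqrt n$, and one shift satisfying (\ref{cone}) already forces it. The two classes are different, even among distributions with an exact Pareto tail.

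Two questions are not settled here. We do not know a pointwise reformulation of (\ref{arcsine}) valid for all $F$. For non-zero shifts outside (\ref{cone}) we have proved only the sufficiency of (\ref{L}).

\begin{thebibliography}{99}

\bibitem{BdH} Balkema, A.A., de Haan, L.: Limit distributions for order statistics I, II, Theory of Probability and Its Applications, 23, 77--92 and 341--358 (1978)

\bibitem{BP} Balkema, G., Pancheva, E.: Power limits for central order statistics: I. Continuous limit laws, Extremes, 20, 91--110 (2017)

\bibitem{Danskin} Danskin, J.M.: The theory of max-min, with applications, SIAM Journal on Applied Mathematics, 14, 641--664 (1966)

\bibitem{JS19} Jordanova, P.K., Stehl\'\i k, M.: Logarithm of ratios of two order statistics and regularly varying tails, AIP Conference Proceedings, 2164, 020002, arXiv:1904.07770 (2019)

\bibitem{JS20} Jordanova, P.K., Stehl\'\i k, M.: Distribution sensitive estimators of the index of regular variation based on ratios of order statistics, arXiv:2007.14842 (2020)

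\bibitem{MS} Mason, D.M., Shorack, G.R.: Necessary and sufficient conditions for asymptotic normality of $L$-statistics, The Annals of Probability, 20, 1779--1804 (1992)

\bibitem{Mosteller} Mosteller, F.: On some useful ``inefficient'' statistics, The Annals of Mathematical Statistics, 17, 377--408 (1946)

\bibitem{NK} Nabeya, S., Kariya, T.: Transformations preserving normality and Wishart-ness, Journal of Multivariate Analysis, 20, 251--264 (1986)

\bibitem{Par} Parthasarathy, K.R.: Two remarks on normality preserving Borel automorphisms of $\mathbb R^n$, arXiv:1111.4804 (2011)

\bibitem{PS} Prendergast, L.A., Staudte, R.G.: When large $n$ is not enough -- distribution-free interval estimators for ratios of quantiles, arXiv:1508.06321 (2015)

\bibitem{Reiss} Reiss, R.-D.: Approximate Distributions of Order Statistics, Springer, New York (1989)

\bibitem{Siddiqui} Siddiqui, M.M.: Distribution of quantiles in samples from a bivariate population, Journal of Research of the National Bureau of Standards, 64B, 145--150 (1960)

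\bibitem{Smirnov} Smirnov, N.V.: Limit distributions for the terms of a variational series, Trudy Matematicheskogo Instituta imeni V.A. Steklova, 25, 3--60 (1949)

\end{thebibliography}
\end{document}
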